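# A near-Bayes classifier can be learned from noisy labels with about ε²/δ³ known class priors, but not with fewer

Claude

*Autonomous unpublished manuscript*

## Abstract

Bakshi and Maity showed that noisy labels and one known class prior identify the Bayes classifier only in balanced binary problems. We ask how many known priors overcome this obstruction, when the same unknown noise acts on several populations with known class proportions. For $K\ge3$ classes, exact identification needs $K$ populations, which is enough to recover the whole noise matrix. Approximate identification can need far fewer. For balanced classes and noise rates at most $\epsilon$, the number required for excess risk $\delta\ll\epsilon$ is $\min\{K,\epsilon^2/\delta^3\}$, up to a logarithmic factor. We also determine how this number depends on class imbalance and on the confidence of the Bayes classifier. The lower bound holds for every choice of populations and with unlimited data. It is within a factor $O(\log(\epsilon/\delta))$ of the upper bound for all $K$.

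## 1 Introduction

Let $X\in\mathcal X$ be a feature, $Y\in[K]=\{1,\dots,K\}$ its clean label and $Y'$ its noisy label. The noise is instance independent, with an unknown matrix $E(i,j)=P(Y'=i\mid Y=j)$. From observations of $(X,Y')$, the learner tries to match the accuracy of the Bayes classifier
$$f_P^\star(x)=\arg\max_{j}P(Y=j\mid X=x).$$

Liu and Guo (2020) showed that this is possible for two balanced classes. Bakshi and Maity (2023) showed that it fails in all other cases, even when the class prior $p=P_Y$ is known. They concluded that further knowledge of $E$ is required, without determining how much.

Their setup suggests a unit for this knowledge. Since the noisy class proportions are observable, a known prior reveals one matrix-vector product, $Ep$. Every further population with known class proportions, labeled by the same process, reveals another. For example, the same coding procedure may be used in several regions for which a census gives the true totals. No individual clean label is observed.

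We determine how many such populations are needed. Earlier work is reviewed in Appendix A. Our contributions are as follows.

- We prove that order $\min\{K,\epsilon^2/\delta^3\}$ populations are necessary for excess risk $\delta$ with balanced classes. In particular, the first $\min\{K,1/\epsilon\}$ populations, up to a constant, gain only a constant factor over ignoring the noise.
- We show that this many populations suffice, up to a logarithmic factor that cannot be removed in general. Thus a near-Bayes classifier can be determined by $O_{\epsilon,\delta}(K\log K)$ linear constraints on the $K(K-1)$ noise rates.
- We extend both bounds to imbalanced classes and to confident posteriors.

## 2 Approximate identifiability of the Bayes classifier

Assume that $\mathcal X$ has at least $K$ points. Fix a prior $p$ with positive entries, a noise level $\epsilon\in(0,1/4]$ and a confidence level $\beta\in[0,1/4]$. Let $\mathcal Q(p,\epsilon,\beta)$ be the class of distributions $Q$ of $(X,Y,Y')$ such that:

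1. $Q_Y=p$;
2. $X\perp Y'\mid Y$, and the noise matrix satisfies $E_Q(j,j)\ge1-\epsilon$ for all $j$;
3. $\max_jQ(Y=j\mid X)\ge\beta$ almost surely.

The second condition implies $\det E_Q>0$ and excludes relabelings of the classes. The third is void when $\beta=0$.

A *design* of size $m$ is a list $D=(p^1,\dots,p^m)$ of probability vectors with $p^1=p$. The learner knows $D$, the marginal $P_{X,Y'}$ and the noisy proportions $E_Pp^1,\dots,E_Pp^m$. Write $Q\sim P$ if $Q$ gives the same observations as $P$. With accuracy $A_Q(g)=Q(g(X)=Y)$, the irreducible excess risk is
$$\mathcal R(D)=\sup_P\ \inf_g\ \sup_{Q\sim P}\ \big[A_Q(f_Q^\star)-A_Q(g)\big].$$
Here $P,Q\in\mathcal Q(p,\epsilon,\beta)$, and $g$ ranges over randomized classifiers. Ignoring the noise gives $\mathcal R(D)\le2\epsilon$, because clean and noisy accuracies differ by at most $\epsilon$.

For $B\ge1$, let $m^\star$ be the least $m$ such that every prior with $\max_jp_j\le B/K$ has a design of size at most $m$ with $\mathcal R(D)\le\delta$. The balanced case is $B=1$. Our main result is proved in Appendix B.

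**Theorem 2.1 (Number of known priors).** *There are absolute constants $c,C>0$ such that the following holds for all $K\ge2$ and $0<\delta\le c\epsilon$. With*
$$N=\min\Big\{K,\ \frac{B\epsilon^2}{\delta^2\max\{\delta,\beta\}}\Big\},$$
*we have*
$$cN\Big(1+\frac{\log(K/N)}{\log(\epsilon/\delta)}\Big)\ \le\ m^\star\ \le\ CN\big(1+\log(K/N)\big).\tag{1}$$

The bounds agree up to a constant when $K/N$ or $\epsilon/\delta$ is bounded. In particular, $m^\star=\Theta(\log K)$ when all other parameters are fixed. Exact identification is much more demanding, as we show in Appendix C.

**Proposition 2.2 (Exact identification).** *Let $\beta=0$. Then $\mathcal R(D)=0$ if and only if either $D$ spans $\mathbb R^K$, or $K=2$ and $p=(1/2,1/2)$.*

For $m=1$ this is the dichotomy of Bakshi and Maity, now at every noise level $\epsilon\in(0,1/4]$.

### 2.1 The learnable case

For a suitable design, the learner may pick any distribution that fits the observations and use its Bayes classifier. The following lemma is proved in Appendix D.

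**Lemma 2.3 (Compatible distributions nearly agree).** *Let $\max_jp_j\le B/K$ and $1\le d<K$. Put $\kappa=C_0\sqrt{\log(eK/d)/d}$, where $C_0\ge1$ is an absolute constant. There is a design of size at most $d+1$ for which $Q\sim Q'$ implies*
$$A_Q(f_Q^\star)-A_Q(f_{Q'}^\star)\le\min\Big\{8(B\epsilon^2\kappa^2)^{1/3},\ 16\epsilon\kappa\sqrt{B/\beta}\Big\}.$$

The second term is infinite when $\beta=0$. The design depends only on $p$ and $d$, and no anchor points are assumed.

### 2.2 The non-learnable cases

For balanced classes, $\beta=0$ and $1\le m\le c'K$, our bounds give
$$c'\min\Big\{\epsilon,\Big(\frac{\epsilon^2}{m}\Big)^{1/3}\Big\}\le\inf_{|D|=m}\mathcal R(D)\le C'\min\Big\{\epsilon,\Big(\frac{\epsilon^2\log(eK/m)}{m}\Big)^{1/3}\Big\},\tag{2}$$
with absolute constants $c',C'$. The left side is Theorem 2.1 with $\delta$ a small multiple of the minimum. The right side combines Lemma 2.3 with $\mathcal R\le2\epsilon$.

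Here is an informal explanation of the exponent. In the hard instances, a fraction of about $\delta$ of the classes receives all the wrong labels, each from about $1/\delta$ other classes. Estimating such an inflow to relative accuracy $\delta/\epsilon$ takes about $(1/\delta)(\epsilon/\delta)^2$ measurements. These classes also carry too much probability to be ignored.

Confident posteriors remove one power of $\delta$: for constant $B$ and $\beta$, the quantity $N$ has order $\min\{K,\epsilon^2/\delta^2\}$. Imbalance works in the opposite direction. If $\beta=0$ and class probabilities as large as $\delta^3/\epsilon^2$ are allowed, then order $K$ populations are necessary in the worst case.

## 3 Discussion

The impossibility of exact identification persists until the populations determine the entire noise matrix. If a small loss of accuracy is allowed, logarithmically many populations suffice for nearly balanced classes, and Theorem 2.1 shows that little further saving is possible.

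A factor of at most $O(\log(\epsilon/\delta))$ remains between our bounds, and the constants are not optimized. The results concern exactly known distributions, so the lower bound applies at every sample size, while the upper bound does not address sampling error. The worst case is taken after the design is fixed. Adaptive designs, and guarantees averaged over a random design, are not covered. Finally, the populations share only their noise matrix. Observing their features does not affect the lower bound, since those features may be constant, but assuming a common law of $X\mid Y$ would give a different problem.

## References

- N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 2009.
- S. Bakshi and S. Maity. Bayes classifier cannot be learned from noisy responses with unknown noise rates. arXiv:2304.06574, 2023.
- J. Bourgain and L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.*, 1987.
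- X. de Juan, S. Mazuelas, Y. Zhu and C. Scott. Estimation of the label-noise transition matrix with performance guarantees via selective classification. arXiv:2609.39829, 2026.
- S. Foucart, A. Pajor, H. Rauhut and T. Ullrich. The Gelfand widths of $\ell_p$-balls for $0<p\le1$. *J. Complexity*, 2010.
- A. Garnaev and E. Gluskin. On widths of the Euclidean ball. *Soviet Math. Dokl.*, 1984.
- A. Giannopoulos. On some vector balancing problems. *Studia Math.*, 1997.
- L. Goodman. Ecological regressions and behavior of individuals. *Amer. Sociol. Rev.*, 1953.
- D. Hsu, S. Kakade, J. Langford and T. Zhang. Multi-label prediction via compressed sensing. *NeurIPS*, 2009.
- S. Hui and S. Walter. Estimating the error rates of diagnostic tests. *Biometrics*, 1980.
- H. Im and P. Grigas. Binary classification with instance and label dependent label noise. arXiv:2306.03402, 2023.
- B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Math. USSR Izv.*, 1977.
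- Y. Liu and H. Guo. Peer loss functions: learning from noisy labels without knowing noise rates. *ICML*, 2020.
- A. Menon, B. van Rooyen, C. S. Ong and R. Williamson. Learning from corrupted binary labels via class-probability estimation. *ICML*, 2015.
- N. Natarajan, I. Dhillon, P. Ravikumar and A. Tewari. Learning with noisy labels. *NeurIPS*, 2013.
- G. Patrini, A. Rozza, A. Menon, R. Nock and L. Qu. Making deep neural networks robust to label noise: a loss correction approach. *CVPR*, 2017.
- T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.*, 2014.
- C. Scott, G. Blanchard and G. Handy. Classification with asymmetric label noise: consistency and maximal denoising. *COLT*, 2013.
- D. Spielman and N. Srivastava. An elementary proof of the restricted invertibility theorem. *Israel J. Math.*, 2012.
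- J. Zhang, Y. Wang and C. Scott. Learning from label proportions by learning with label noise. *NeurIPS*, 2022.
- Y. Zhu, J. Zhang, A. Gangrade and C. Scott. Label noise: ignorance is bliss. *NeurIPS*, 2024.

## A Related work

**Unknown noise rates.** Loss correction recovers the Bayes classifier when $E$ is known (Natarajan et al., 2013; Patrini et al., 2017). Estimates of $E$ from noisy data rely on structure such as irreducibility, anchor points or their relaxations (Scott et al., 2013; de Juan et al., 2026). The balanced binary exception reflects the immunity of the balanced error to label noise (Menon et al., 2015). The work closest to ours is Bakshi and Maity (2023), which treats exact identification from one prior.

**Irreducible error.** Im and Grigas (2023) and Zhu et al. (2024) prove minimax lower bounds for instance dependent noise, and show that ignoring the noise is nearly optimal in their models. Those models have no auxiliary populations. Equation (2) gives the same conclusion for instance independent noise and up to order $\min\{K,1/\epsilon\}$ known priors, and describes the improvement beyond that point.

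**Several populations.** Recovering a transition matrix from the marginals of several groups goes back to ecological regression (Goodman, 1953), so the sufficiency of a spanning design is classical. Hui and Walter (1980) use two populations and two conditionally independent tests. Learning from label proportions (for example, Zhang et al., 2022) extracts information from the features of the groups. We know of no earlier bounds on the excess risk as a function of the number of known priors in our model.

**Techniques.** The upper bound uses the Kashin–Garnaev–Gluskin theorem. Hsu et al. (2009) applied related ideas from compressed sensing to label vectors. The lower bound uses restricted invertibility, Gaussian partial coloring in the manner of Giannopoulos (1997), and a product version of Alon's (2009) argument that bounds rank through entrywise powers.

## B Proof of Theorem 2.1

### B.1 The upper bound

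Let $d=\lceil512C_0^2N\log(eK/N)\rceil$, and note that $N\ge1$. If $d\ge K$, a spanning design of size $K$ has $\mathcal R=0$.

Otherwise $N\le d<K$, so $N$ equals the second term in its definition, and $\kappa^{-2}\ge512N$. The first bound of Lemma 2.3 is then at most $\delta$ if $\beta\le\delta$. The second is at most $\delta$ if $\beta>\delta$. Hence $m^\star\le d+1$.

### B.2 The lower bound

We need many directions that the design cannot see and that fit together into one noise matrix. Let $s,L$ be positive integers, $n=sL$, and let $W\subseteq\mathbb R^n$ be a subspace. Put $c_0=1/40000$. An *$(s,\gamma)$-system* for $W$ consists of disjoint, possibly empty, sets $S_1,\dots,S_L\subseteq[n]$ and vectors $v_1,\dots,v_L\in W^\perp$ such that:

- (S1) $|S_k|\le s$ for each $k$, and $\sum_k|S_k|\ge c_0n$;
- (S2) $v_k\ge\gamma$ on $S_k$, and $v_k=0$ on $S_i$ for $i\ne k$;
- (S3) $\sum_k|v_k(j)|\le1$ for every $j\in[n]$.

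**Lemma B.1.** *Let $0<\gamma\le1/3000$ and $\dim W\le m$, where $m\ge1$ is an integer. An $(s,\gamma)$-system for $W$ exists if either*

*(a) $m\le10^{-9}\min\{n,s\gamma^{-2}\}$, or*

*(b) $m\le10^{-9}ts\gamma^{-2}$ and $m\le n\gamma^{5t}$ for some integer $t\ge1$.*

The proof is in Appendix D. We now turn such a system into two indistinguishable distributions.

#### B.2.1 The parameters and the prior

Put $\tau=\log(K/N)/\log(\epsilon/\delta)$, and suppose that $1\le m\le cN(1+\tau)$. Throughout, $c$ is a sufficiently small absolute constant. Since $1+\log x\le2\sqrt x$, we have $m\le2c\sqrt{KN}$. In particular $K\ge8$. Define
$$\gamma=\frac{65\delta}{c_0\epsilon},\qquad\theta=\max\{\epsilon\gamma,2\beta\},\qquad s=\Big\lfloor\min\Big\{\frac B\theta,\frac K8\Big\}\Big\rfloor,$$
$$L=\Big\lfloor\frac K{8s}\Big\rfloor,\qquad n=sL,\qquad b=\max\{1,\theta s\}.$$
Then $\gamma\le1/3000$, $\theta\le1/2$, $1\le b\le B$ and $K/16\le n\le K/8$. Also $\min\{n,s\gamma^{-2}\}\ge c_1N$ for an absolute constant $c_1>0$.

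If $\tau<10$, condition (a) of Lemma B.1 holds. Otherwise take $t=\lfloor\tau/10\rfloor$. Then $1+\tau\le22t$, so $m\le10^{-9}ts\gamma^{-2}$. Moreover
$$m\gamma^{-5t}\le m(\epsilon/\delta)^{\tau/2}=m\sqrt{K/N}\le2cK\le n,$$
so condition (b) holds.

Divide the classes into $n$ *sources*, identified with $[n]$, a further $2L$ *sinks*, denoted $k^+,k^-$ for $k\in[L]$, and $J=K-n-2L$ *bystanders*. Give each sink probability $b/K$. The sinks then have total probability
$$2Lb/K=\max\{2L,2\theta n\}/K\le1/4.$$
Give all other classes the same probability $p_0$, which lies in $[3/(4K),1/K]$. The bystanders have total probability $Jp_0\ge5/8$. This prior $p$ satisfies $\max_jp_j\le B/K$.

Now let $D$ be any design of size $m$ for $p$. Let $W$ be the span of the restrictions of $p^1,\dots,p^m$ to the sources. Take an $(s,\gamma)$-system for $W$, and extend each $v_k$ by zero to $\mathbb R^K$.

#### B.2.2 The two distributions

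Let $e_j$ denote the standard basis vectors and $a_+=\max\{a,0\}$. Define noise matrices $E_+$ and $E_-$ that leave sinks and bystanders unchanged and act on a source $j$ by
$$E_\pm e_j=\Big(1-\epsilon\sum_k|v_k(j)|\Big)e_j+\epsilon\sum_k\Big[(\pm v_k(j))_+\,e_{k^+}+(\mp v_k(j))_+\,e_{k^-}\Big].$$
By (S3), both are stochastic with diagonal entries at least $1-\epsilon$. Their difference is
$$E_+-E_-=\epsilon\sum_k(e_{k^+}-e_{k^-})v_k^\top.\tag{3}$$
Therefore $E_+p^\ell=E_-p^\ell$ for all $\ell$.

We specify the clean distributions through the vectors $\alpha_\pm(x)=Q_\pm(X=x,Y=\cdot)$. Let $z_k(j)=\gamma/v_k(j)$ on $S_k$, and $z_k(j)=0$ elsewhere. By (S2),
$$0\le z_k\le1,\qquad\langle v_i,z_k\rangle=\gamma|S_k|\,\mathbf 1\{i=k\}.$$
Put $h_k=\epsilon\gamma|S_k|$, so that $h_k\le\theta s\le b$. At distinct points $x_1,\dots,x_L$ set
$$\alpha_\pm(x_k)=\frac1{2K}\big(z_k+be_{k^+}+be_{k^-}+h_ke_{k^\mp}\big).$$
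By (3), $(E_+-E_-)z_k=h_k(e_{k^+}-e_{k^-})$. Hence $E_+\alpha_+(x_k)=E_-\alpha_-(x_k)$.

These points use mass at most $1/(2K)$ from each source and at most $b/K$ from each sink. So the remainders
$$r_\pm=p-\sum_k\alpha_\pm(x_k)-\sum_{i\text{ bystander}}p_0e_i$$
are nonnegative. They satisfy $E_+r_+=E_-r_-$, because $E_+p=E_-p$. For each bystander $i$, take a new point $x_i'$ and set
$$\alpha_\pm(x_i')=p_0e_i+r_\pm/J.$$

The resulting distributions $Q_\pm$ use $L+J\le K$ points. Both have prior $p$, and they give identical observations. At $x_i'$ the largest posterior probability is at least $Jp_0\ge5/8$. At $x_k$ it is at least
$$\frac{b+h_k}{2b+h_k+s}\ge\frac b{2b+s}\ge\frac\theta{1+2\theta}\ge\beta.$$
Thus $Q_\pm\in\mathcal Q(p,\epsilon,\beta)$ and $Q_+\sim Q_-$.

#### B.2.3 The excess risk

The largest entry of each vector $\alpha_\pm(x_k)$ is $(b+h_k)/(2K)$. Every entry of $\alpha_+(x_k)+\alpha_-(x_k)$ is at most $(2b+h_k)/(2K)$. So for any randomized classifier, the excess risks under $Q_+$ and $Q_-$ sum to at least $\sum_kh_k/(2K)$. By (S1),
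$$\mathcal R(D)\ge\frac{\epsilon\gamma c_0n}{4K}\ge\frac{c_0\epsilon\gamma}{64}>\delta.$$
This holds for every design of size $m$, which proves the lower bound in (1). ∎

## C Proof of Proposition 2.2

A spanning design determines the invertible matrix $E$, and hence $Q_{X,Y}$. The balanced binary case is the identifiable case of Bakshi and Maity (2023, Theorem 2.1).

In all other cases, choose $v\ne0$ orthogonal to $D$. There is a pair $i\ne j$ with $v_i+v_j\ne0$. Indeed, if all pair sums vanished, then $v=0$ for $K\ge3$, while for $K=2$ the relation $v\perp p$ would force $p=(1/2,1/2)$. Say the pair is $(1,2)$. For small $\eta>0$ put
$$U_\pm=I\pm\eta(e_1-e_2)v^\top,\qquad E_0=\Big(1-\frac\epsilon2\Big)I+\frac\epsilon{2K}\mathbf 1\mathbf 1^\top,\qquad E_\pm=E_0U_\pm^{-1}.$$
The columns of $E_\pm$ sum to one. For small $\eta$, the entries are positive and the diagonal entries exceed $1-\epsilon$. Also $E_\pm p^\ell=E_0p^\ell$ for every $\ell$.

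With $\lambda=\min_jp_j/2$, set
$$\alpha_\pm(x_1)=\lambda U_\pm(e_1+e_2),\qquad\alpha_\pm(x_2)=p-\alpha_\pm(x_1).$$
For small $\eta$ these vectors are nonnegative, and they define distributions $Q_+\sim Q_-$. At $x_1$, class 1 is the unique optimal label under one of them and class 2 under the other. Hence $\mathcal R(D)\ge\lambda\eta|v_1+v_2|>0$. ∎

## D Technical results

We use three published theorems.

- **Gelfand widths** (Kashin, 1977; Garnaev and Gluskin, 1984; see Foucart et al., 2010, Theorem 1.1). For $1\le d<K$, there is a subspace $U\subseteq\mathbb R^K$ of dimension at most $d$ such that $\|v\|_2\le C_0\sqrt{\log(eK/d)/d}\,\|v\|_1$ for every $v\perp U$.
- **Restricted invertibility** (Bourgain and Tzafriri, 1987; this form is a special case of Spielman and Srivastava, 2012, Theorem 2). Let $\Pi$ be an orthogonal projection of rank $d$ on $\mathbb R^{n'}$. There is a set $H\subseteq[n']$ with $|H|\ge\lfloor d/4\rfloor$ whose principal submatrix satisfies $\Pi_{HH}\succeq\frac d{4n'}I$.
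- **Gaussian correlation** (Royen, 2014). The standard Gaussian measure of a finite intersection of closed, origin-symmetric convex sets is at least the product of their measures.

### Proof of Lemma 2.3

Take $U$ from the width theorem, let $\bar p=p+\mathbf 1/K$, and write $\odot$ for the entrywise product. The space $\mathbb Rp+\bar p\odot U$ has a basis of probability vectors starting with $p$. To obtain one, extend $p$ to any basis and replace each further vector $w$ by the normalization of $p+\eta w$, for small $\eta>0$. This basis is our design.

Let $Q\sim Q'$ have noise matrices $E$ and $E'$, and put $M=(E')^{-1}(E-E')$. In the operator norm on $\ell_1$ we have $\|E-E'\|\le2\epsilon$ and $\|E'-I\|\le2\epsilon\le1/2$. So every column of $M$ has $\ell_1$ norm at most $4\epsilon$. Every row $M_i$ is orthogonal to the design, so $\bar p\odot M_i\perp U$. With $\rho_i=\|\bar p\odot M_i\|_1$, we obtain
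$$\|\bar p\odot M_i\|_2\le\kappa\rho_i,\qquad\sum_i\rho_i\le8\epsilon.$$

Fix a classifier $g$. Let $\mu_i(j)=Q(g(X)=i,Y=j)$, define $\mu_i'$ likewise for $Q'$, and let $q_i=Q(g(X)=i)=Q'(g(X)=i)$. The noisy marginals agree, so $E\mu_i=E'\mu_i'$, that is, $\mu_i'-\mu_i=M\mu_i$. Thus
$$A_{Q'}(g)-A_Q(g)=\sum_i\Delta_i,\qquad\Delta_i=\mu_i'(i)-\mu_i(i)=\langle M_i,\mu_i\rangle.$$
Since $\mu_i(j)\le\bar p_j$ and $\bar p_j\ge1/K$, we have $\sum_j(\mu_i(j)/\bar p_j)^2\le Kq_i$. The Cauchy–Schwarz inequality gives
$$|\Delta_i|\le\kappa\rho_i\sqrt{Kq_i}.\tag{4}$$

Both $\mu_i(i)$ and $\mu_i'(i)$ lie in $[0,p_i]$, so also $|\Delta_i|\le B/K$. Take the geometric mean of this bound and (4), with weights $1/3$ and $2/3$. Hölder's inequality then gives
$$|A_{Q'}(g)-A_Q(g)|\le(B\kappa^2)^{1/3}\sum_i\rho_i^{2/3}q_i^{1/3}\le4(B\epsilon^2\kappa^2)^{1/3}.\tag{5}$$
If $g$ is the Bayes classifier of $Q$ or of $Q'$, then $\beta q_i\le p_i\le B/K$. In that case (4) also gives
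$$|A_{Q'}(g)-A_Q(g)|\le8\epsilon\kappa\sqrt{B/\beta}.\tag{6}$$
Apply (5) and (6) to $f_Q^\star$ and to $f_{Q'}^\star$, and use $A_{Q'}(f_Q^\star)\le A_{Q'}(f_{Q'}^\star)$. ∎

### Proof of Lemma B.1(a)

Let $L'=\min\{L,\lfloor(3000\gamma)^{-2}\rfloor\}$ and $n'=sL'$. The hypothesis gives $n'\ge8m\ge8$. Take $\lfloor L/L'\rfloor$ disjoint blocks of $n'$ coordinates. Together they cover at least half of $[n]$. We construct $L'$ sets and vectors inside each block.

The vectors of $W^\perp$ supported on a block form a space of dimension at least $n'/2$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{n'}$ onto it. Restricted invertibility gives a set $H$ with $|H|\ge n'/16$ and $\Pi_{HH}\succeq I/8$.

Put $F=\Pi_{\cdot H}\Pi_{HH}^{-1}$. For $y\in\mathbb R^H$, the vector $Fy$ lies in $W^\perp$ and agrees with $y$ on $H$. Since $F^\top F=\Pi_{HH}^{-1}\preceq8I$, every row of $F$ has Euclidean norm at most 3.

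Partition $H$ into sets $H_1,\dots,H_{L'}$ of size at most $s$. Let $y^k$ agree with $y$ on $H_k$ and vanish elsewhere. For each coordinate $j$ of the block, consider the seminorm
$$\phi_j(y)=\sum_k|(Fy^k)(j)|.$$
For standard Gaussian $y$, the Cauchy–Schwarz inequality gives $\mathbb E\phi_j(y)\le3\sqrt{L'}$. By Markov's inequality and Gaussian correlation,
$$\Pr\big(\phi_j(y)\le300\sqrt{L'}\text{ for all }j\big)\ge0.99^{n'}>0.85^{|H|}.$$
The probability that at least half of the coordinates satisfy $|y_j|<0.1$ is at most $2^{|H|}0.08^{|H|/2}<0.6^{|H|}$. So some $y$ satisfies all the seminorm bounds and has $|y_j|\ge0.1$ on at least half of $H$. After replacing $y$ by $-y$ if necessary, $y_j\ge0.1$ on at least a quarter of $H$.

Set $v_k=Fy^k/(300\sqrt{L'})$ and $S_k=\{j\in H_k:y_j\ge0.1\}$. Then (S2) and (S3) hold. Over all blocks the sets have total size at least $n/128$, which gives (S1). Any unused indices $k\le L$ receive $S_k=\emptyset$ and $v_k=0$. ∎

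### Proof of Lemma B.1(b)

Suppose that no system exists. Put $\gamma_1=200\gamma\le1/15$ and $r=\lfloor\gamma_1^{-2t}\rfloor$. The hypothesis $n/m\ge\gamma^{-5t}$ gives $r\le10^{-6}\sqrt{n/m}$ and $n\ge3000^5$.

**Step 1: splitting the coordinates.** Let $\mathcal F$ consist of $[n]$ and all sets
$$\{j:\max_{a\le r}|w_a(j)|>\gamma_1/2\},\qquad w_1,\dots,w_r\in W.$$
The family of sets $\{j:w(j)>\gamma_1/2\}$, with $w\in W$, has VC dimension at most $m$. By Sauer's lemma it has at most $(en/m)^m$ members. Each displayed set is a union of $2r$ such members, so
$$\log|\mathcal F|\le1+2mr\log(en/m)\le1+4\cdot10^{-6}n.$$

Split $[n]$ uniformly at random into $H$ and $T$. By Hoeffding's inequality, a fixed set $F$ violates
$$\big||F\cap H|-|F\cap T|\big|\le n/100\tag{7}$$
with probability at most $2e^{-n/20000}$. We can therefore fix a split for which (7) holds for all $F\in\mathcal F$. In particular, $0.49n\le|H|\le0.51n$.

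**Step 2: duality.** For a map $\pi:H\to[L]$, let $H_\pi=\{j\in H:|\pi^{-1}(\pi(j))|\le200s\}$. Maximize $\sum_{j\in H_\pi}v_{\pi(j)}(j)$ over $v_1,\dots,v_L\in W^\perp$, subject to:

- $0\le v_{\pi(j)}(j)\le\gamma_1$ for $j\in H_\pi$;
- all other entries $v_k(j)$ with $j\in H$ are zero;
- $\sum_k|v_k(j)|\le1$ for $j\in T$.

Suppose the maximum were at least $\gamma_1n/100=2\gamma n$. Then at least $n/200$ indices $j\in H_\pi$ would have $v_{\pi(j)}(j)\ge\gamma$. In each fiber of $\pi$, keep $s$ of these indices, or all of them if there are fewer. At least $n/40000$ indices remain, and they give a system. So the maximum is less than $\gamma_1n/100$.

By linear programming duality, for every $\pi$ we can fix $w^\pi=(w_1^\pi,\dots,w_L^\pi)\in W^L$ with
$$\gamma_1\sum_{j\in H_\pi}\big(1-w^\pi_{\pi(j)}(j)\big)_++\sum_{j\in T}\max_k|w_k^\pi(j)|<\frac{\gamma_1n}{100}.$$
This has two consequences.

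- (i) At most $0.02n$ indices $j\in H_\pi$ have $w^\pi_{\pi(j)}(j)<1/2$.
- (ii) For any $k_1,\dots,k_{r-1}\in[L]$, at most $0.03n$ indices $j\in H$ have $\max_a|w^\pi_{k_a}(j)|>\gamma_1/2$.

For (ii), the corresponding count in $T$ is at most $0.02n$, and (7) transfers it to $H$.

**Step 3: random lists.** Draw independent uniform labels $\Lambda(j,a)\in[L]$ for $j\in H$ and $a\in[r]$. A selection $\sigma\in[r]^H$ defines the map $\pi_\sigma(j)=\Lambda(j,\sigma(j))$. Write
$$u_\sigma(j,a)=w^{\pi_\sigma}_{\Lambda(j,a)}(j).$$
Call $j$ *good for $\sigma$* if $u_\sigma(j,\sigma(j))\ge1/2$ and $|u_\sigma(j,a)|\le\gamma_1/2$ for all $a\ne\sigma(j)$.

Fix $\sigma$. The map $\pi_\sigma$ is uniform, and the fiber containing a given $j$ has expected size at most $1+s\le2s$. Hence $\mathbb E|H\setminus H_{\pi_\sigma}|\le0.01n$. Given $\pi_\sigma$, the unselected labels are independent and uniform. By linearity of expectation, the expected number of indices failing the second requirement is the same as if all $j$ shared one random list of $r-1$ labels. By (ii), it is at most $0.03n$. Together with (i), the expected number of indices that are not good is at most $0.06n$.

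Fix $\Lambda$ for which this bound holds on average over $\sigma$. By Markov's inequality, at least half of the selections have at least $0.49n-0.12n$ good indices, and hence at least $\nu=\lceil n/3\rceil$. So there is a set $G\subseteq H$ of size $\nu$ that is entirely good for at least $r^{|H|}2^{-|H|-1}$ selections. Among these, choose a largest family $\Sigma$ with distinct restrictions to $G$. Then
$$|\Sigma|\ge r^\nu2^{-n}\ge(r/8)^\nu.$$

**Step 4: a rank contradiction.** Define a $\Sigma\times\Sigma$ matrix by
$$Z_{\sigma\sigma'}=\prod_{j\in G}\Big(\frac{u_\sigma(j,\sigma'(j))}{u_\sigma(j,\sigma(j))}\Big)^t.$$
Its diagonal entries equal one. Summing over all possible restrictions of $\sigma'$ to $G$ shows that each row has squared norm at most $(1+r\gamma_1^{2t})^\nu\le2^\nu$. Therefore
$$\operatorname{rank}Z\ge\frac{(\operatorname{tr}Z)^2}{\|Z\|_F^2}\ge\Big(\frac r{16}\Big)^\nu\ge\Big(\frac1{32\gamma_1^2}\Big)^{t\nu}.\tag{8}$$

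On the other hand, clear the denominator in each row. Each column then lists the values of a polynomial of degree $t\nu$ at the points $w^{\pi_\sigma}\in W^L$. Since $\dim W^L\le mL$ and $L/\nu\le3/s$,
$$\operatorname{rank}Z\le\binom{mL+t\nu}{t\nu}\le\Big[e\Big(1+\frac{3m}{ts}\Big)\Big]^{t\nu}.$$
Finally, $1\le\gamma_1^{-2}/225$, and the hypothesis gives $3m/(ts)\le1.2\cdot10^{-4}\gamma_1^{-2}$. So the expression in square brackets is less than $1/(32\gamma_1^2)$, which contradicts (8). ∎
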